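\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}

\begin{document}

\title{Bounded Disagreement in Reputation-Based Vector Consensus without Reference Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the disagreement bound of Huang, Liu, and Shi for the Adaptive Reputation-based Consensus (A-RepC) algorithm under bounded Byzantine messages.
Each honest update is compared with the plain average of the honest neighbors.
At a node with a Byzantine neighbor, the difference is bounded by a constant.
At any other node, it is bounded by a small multiple of the current disagreement, because both updates use weights that sum to one.
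A single scalar recursion then gives the full theorem.
The argument also yields an explicit rate, a smaller residual, and a wider range of admissible parameters.
\end{abstract}

\section{Introduction}

Networked agents can reach agreement by repeatedly averaging the states of their neighbors \cite{olfati}.
A single Byzantine agent can disrupt this process, and resilient consensus studies update rules that limit the damage.

Existing rules discard extreme values \cite{leblanc}, move toward geometrically safe points \cite{abbas}, or weight neighbors by reputation \cite{ramos}.
The A-RepC algorithm of Huang, Liu, and Shi \cite{hls} belongs to the last group.
It accumulates the distance of each message from a local median and converts these losses into weights through the sparsemax map of Martins and Astudillo \cite{martins}.
The main theorem of \cite{hls} bounds the honest disagreement by a geometrically decaying term plus an explicit residual.
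In decentralized learning, robust rules are commonly analyzed as perturbations of a mixing matrix on the honest subgraph \cite{he,wu,gaucher}.
In particular, Wu, Chen, and Ling \cite[Definition~1]{wu} bound the perturbation by a multiple of the local disagreement, and our key estimate is of this type.

To our knowledge, the original proof is the only existing proof of \cite[Theorem~1]{hls}.
Most of its length comes from three ingredients:
\begin{enumerate}
\item \textbf{Sensitivity estimates.}
Two lemmas show that the losses, and then the weights, are Lipschitz functions of the messages.
\item \textbf{A reference trajectory.}
An artificial message history is constructed on which the algorithm produces ideal weights.
\item \textbf{An augmented system.}
The resulting estimate involves all past disagreements. It is closed by a two-dimensional comparison system, a Schur stability test, and a matrix inversion.
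\end{enumerate}

We show that all three can be removed.
From \cite{hls} we retain the boundedness of the states, the nominal mixing matrix, and the degree-weighted norm.
The change lies in how the product of a weight error and a state is estimated.
In \cite{hls}, the state is bounded by a constant, so the weight error must be related to the disagreement.
We bound the weight error by a constant instead.
At a node with only honest neighbors, the weight errors sum to zero, so the states can be replaced by their deviations from the mean.
The other nodes are absorbed into the residual.

This leads to two contributions:
\begin{enumerate}
\item \textbf{A one-step proof.}
We prove \cite[Theorem~1]{hls}, with its original hypotheses and constants, from one scalar inequality. No result of \cite{hls} is used.
\item \textbf{Sharper guarantees.}
The same proof gives transient constant $\kappa=1$ and removes the explicit dependence of the other constants on the network size.
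\end{enumerate}

Sections~\ref{sec:problem} and~\ref{sec:algorithm} recall the model and the algorithm.
Section~\ref{sec:analysis} contains the complete proof.
Section~\ref{sec:evaluation} compares the bounds and recovers the exact-consensus corollary of \cite{hls}, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries and Problem Formulation}
\label{sec:problem}

\subsection{Notation}

The Euclidean and maximum norms are written $\|\cdot\|$ and $\|\cdot\|_\infty$, and $\mathbf 1$ is the all-ones vector.
A matrix indexed by nodes acts on a stack of vectors in $\mathbb R^d$ through its Kronecker product with $I_d$.

\subsection{Network and Attacker Model}

The setting is that of \cite{hls}.
The nodes of a finite simple undirected graph are divided into a nonempty honest set $\cH$ and a Byzantine set $\cB$.
At time $t$, an honest node $i$ holds a state $x_i^{(t)}\in\mathbb R^d$ and receives a message $x_{j\to i}^{(t)}$ from each neighbor $j\in\cN_i$.
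The message equals $x_j^{(t)}$ if $j\in\cH$.
If $j\in\cB$, it is chosen by the adversary and may depend on the recipient.

Let $d_i\coloneqq|\cN_i\cap\cH|$, and let $d_{\min}$ and $d_{\max}$ be its extreme values over $\cH$.
Let $m$ be the number of edges between $\cB$ and $\cH$, and put
\begin{equation*}
n_\Xi\coloneqq|\cH|+m,
\qquad
S\coloneqq\sum_{i\in\cH}|\cN_i|.
\end{equation*}

\begin{assumption}
\label{as:majority}
For all $i\in\cH$, $d_i>|\cN_i\cap\cB|$.
\end{assumption}

\begin{assumption}
\label{as:connected}
Any two honest nodes are joined by a path of honest nodes.
\end{assumption}

\begin{assumption}
\label{as:bounded}
For some $M_{\cB}>0$, every message from a Byzantine node to an honest node has Euclidean norm at most $M_{\cB}$.
\end{assumption}

We write $M\coloneqq\max\{M_{\cB},\max_{i\in\cH}\|x_i^{(0)}\|\}$.

\section{The A-RepC Algorithm}
\label{sec:algorithm}

A-RepC \cite{hls} has a step size $\alpha\in(0,1)$, a forgetting factor $\lambda\in[0,1)$, and an inverse temperature $\eta>0$.
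Let $\mathrm{cm}_i^{(t)}$ be the coordinate-wise median of the messages received by node $i$ at time $t$.
Starting from $L_{ij}^{(-1)}=0$, each honest node computes
\begin{align}
L_{ij}^{(t)}&=\lambda L_{ij}^{(t-1)}+\|x_{j\to i}^{(t)}-\mathrm{cm}_i^{(t)}\|_\infty,
\label{eq:loss}\\
(p_{ij}^{(t)})_{j\in\cN_i}&=\operatorname{sparsemax}\bigl((-\eta L_{ij}^{(t)})_{j\in\cN_i}\bigr),
\label{eq:weights}\\
x_i^{(t+1)}&=(1-\alpha)x_i^{(t)}+\alpha\sum_{j\in\cN_i}p_{ij}^{(t)}x_{j\to i}^{(t)}.
\label{eq:update}
\end{align}
Here $\operatorname{sparsemax}(z)$ is the probability vector $p$ that maximizes $p^\top z-\frac12\|p\|^2$.
We need one property of this map.
It follows from \cite[Proposition~2, item~4]{martins}, and we include a direct proof.

\begin{lemma}
\label{lem:uniform}
If $z\in[-\varepsilon,0]^K$ and $p=\operatorname{sparsemax}(z)$, then $|p_j-1/K|\le\varepsilon$ for every $j$.
\end{lemma}

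\begin{proof}
If $p_j>p_k$, then $p_j>0$, so a small mass can be moved from $j$ to $k$.
By optimality, the derivative of the objective in this direction satisfies $(z_k-p_k)-(z_j-p_j)\le0$.
Hence $|p_j-p_k|\le\varepsilon$ for all $j,k$, and averaging over $k$ gives the claim.
\end{proof}

\section{Analysis}
\label{sec:analysis}

This section proves the disagreement bound by comparing one step of A-RepC with one step of uniform averaging on the honest subgraph.

Let $A$ and $D=\operatorname{diag}(d_i)$ be the adjacency and degree matrices of that subgraph.
Assumption~\ref{as:majority} ensures $d_i\ge1$.
With $\pi_i\coloneqq d_i/\sum_{j\in\cH}d_j$, define
\begin{equation*}
W\coloneqq(1-\alpha)I+\alpha D^{-1}A,
\qquad
\Pi\coloneqq I-\mathbf 1\pi^\top.
\end{equation*}
The disagreement of $X^{(t)}\coloneqq(x_i^{(t)})_{i\in\cH}$ is $E^{(t)}\coloneqq\Pi X^{(t)}$, that is,
\begin{equation*}
E_i^{(t)}=x_i^{(t)}-\bar x^{(t)},
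\qquad
\bar x^{(t)}\coloneqq\sum_{j\in\cH}\pi_jx_j^{(t)}.
\end{equation*}
It is measured in the norm $\|Z\|_D\coloneqq(\sum_{i\in\cH}d_i\|Z_i\|^2)^{1/2}$.

Since the honest subgraph is connected, its normalized Laplacian $L_{\rm sym}\coloneqq I-D^{-1/2}AD^{-1/2}$ has eigenvalues $0=\mu_1<\mu_2\le\dots\le\mu_{|\cH|}\le2$, with kernel spanned by $D^{1/2}\mathbf 1$ \cite[Chapter~1]{chung}.
Thus
\begin{equation*}
\rho_0\coloneqq\max_{\ell\ge2}|1-\alpha\mu_\ell|<1.
\end{equation*}
Conjugation by $D^{1/2}$ turns $W$ into the symmetric matrix $I-\alpha L_{\rm sym}$, and turns $\Pi$ into the orthogonal projector onto $(\ker L_{\rm sym})^\perp$.
Therefore, for every $Z$,
\begin{equation}
\label{eq:spectral}
\|\Pi WZ\|_D\le\rho_0\|\Pi Z\|_D,
\qquad
\|\Pi Z\|_D\le\|Z\|_D.
\end{equation}

The constants of \cite{hls} are
\begin{equation*}
C_1\coloneqq2M\sqrt{\frac{n_\Xi d_{\max}S}{d_{\min}}},
\qquad
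C_2\coloneqq\frac{2\sqrt{n_\Xi d_{\max}mS}}{d_{\min}}.
\end{equation*}
Both $n_\Xi$ and $S$ are at least $d_{\max}$, and $d_{\max}\ge d_{\min}$, so
\begin{equation}
\label{eq:constants}
C_1\ge2Md_{\max},
\qquad
C_2\ge2\sqrt{md_{\max}}.
\end{equation}
The first assertion below is \cite[Theorem~1]{hls}, and the second strengthens it.

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{as:majority}--\ref{as:bounded}, let $\alpha\in(0,1)$, $\lambda\in[0,1)$, and $\eta>0$ satisfy
\begin{equation}
\label{eq:condition}
\alpha\eta C_1<(1-\rho_0)(1-\lambda).
\end{equation}
Then, for some $\kappa\ge1$ and $\rho\in(0,1)$ and every $t\ge0$,
\begin{equation}
\label{eq:main}
\|E^{(t)}\|_D\le\kappa\rho^t\|E^{(0)}\|_D
+\frac{\alpha C_2M}{(1-\rho_0)(1-\lambda)-\alpha\eta C_1}.
\end{equation}
In fact, one may take $\kappa=1$ and $\rho=\rho_0+\alpha\eta C_1/(1-\lambda)$, and multiply the last term by $1-\lambda$.
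\end{theorem}

\begin{proof}
The update \eqref{eq:update} is a convex combination, so by induction all honest states and received messages have norm at most $M$.
Hence $\|\mathrm{cm}_i^{(t)}\|_\infty\le M$, and \eqref{eq:loss} gives
\begin{equation}
\label{eq:epsilon}
0\le\eta L_{ij}^{(t)}\le\varepsilon\coloneqq\frac{2\eta M}{1-\lambda}.
\end{equation}
Fix $t$ and omit the superscript $(t)$.
Then $X^{(t+1)}=WX+\alpha R$, where
\begin{equation*}
R_i\coloneqq\sum_{j\in\cN_i}p_{ij}x_{j\to i}-\frac1{d_i}\sum_{j\in\cN_i\cap\cH}x_j.
\end{equation*}

At most $m$ honest nodes have a Byzantine neighbor.
For these we use $\|R_i\|\le2M$, which holds because $R_i$ is a difference of two convex combinations of messages.

For any other honest node, $|\cN_i|=d_i$, so the numbers $p_{ij}-1/d_i$ sum to zero.
Subtracting $\bar x$ from each state therefore gives
\begin{equation*}
R_i=\sum_{j\in\cN_i}\Bigl(p_{ij}-\frac1{d_i}\Bigr)E_j.
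\end{equation*}
By \eqref{eq:epsilon}, Lemma~\ref{lem:uniform}, and the Cauchy--Schwarz inequality,
\begin{equation*}
d_i\|R_i\|^2\le\varepsilon^2d_{\max}^2\sum_{j\in\cN_i}\|E_j\|^2.
\end{equation*}
Each honest $j$ occurs in at most $d_j$ of these sums.
Adding the contributions of both kinds of nodes, we find
\begin{equation*}
\|R\|_D^2\le\varepsilon^2d_{\max}^2\|E\|_D^2+4M^2md_{\max}.
\end{equation*}
By \eqref{eq:constants}, it follows that $\|R\|_D\le\frac{\eta C_1}{1-\lambda}\|E\|_D+C_2M$.
With $\rho=\rho_0+\alpha\eta C_1/(1-\lambda)$, \eqref{eq:spectral} now yields
\begin{equation*}
\|E^{(t+1)}\|_D\le\rho_0\|E\|_D+\alpha\|R\|_D\le\rho\|E\|_D+\alpha C_2M.
\end{equation*}
We have $\rho>0$, and \eqref{eq:condition} says exactly that $\rho<1$.
Iterating gives
\begin{equation*}
\|E^{(t)}\|_D\le\rho^t\|E^{(0)}\|_D+\frac{\alpha C_2M}{1-\rho},
\end{equation*}
whose last term is $1-\lambda$ times the last term of \eqref{eq:main}.
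\end{proof}

\begin{corollary}
\label{cor:sharp}
Theorem~\ref{thm:main} remains true if $C_1$ and $C_2$ are replaced throughout by
\begin{equation*}
c_1\coloneqq2Md_{\max},
\qquad
c_2\coloneqq2\sqrt{md_{\max}},
\end{equation*}
and Assumption~\ref{as:majority} is weakened to $|\cH|\ge2$.
\end{corollary}

\begin{proof}
The proof uses $C_1$ and $C_2$ only through \eqref{eq:constants}.
It uses Assumption~\ref{as:majority} only through $d_i\ge1$, which also follows from Assumption~\ref{as:connected} when $|\cH|\ge2$.
\end{proof}

\begin{remark}
The median and the loss history enter only through \eqref{eq:epsilon}.
The same bounds therefore hold for any rule that produces losses in $[0,2M/(1-\lambda)]$, even one that depends discontinuously on the messages.
\end{remark}

\section{Evaluation of the Bounds}
\label{sec:evaluation}

This section examines the scope of the guarantees and is not needed for Theorem~\ref{thm:main}.
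The natural benchmark is the bound that follows from boundedness alone:
\begin{equation}
\label{eq:apriori}
\|E^{(t)}\|_D\le\|X^{(t)}\|_D\le B_0\coloneqq M\Bigl(\sum_{i\in\cH}d_i\Bigr)^{1/2}.
\end{equation}

\begin{proposition}
\label{prop:scope}
Under the hypotheses of Theorem~\ref{thm:main}:
\begin{enumerate}
\item[(a)] if $m\ge1$, the last term of \eqref{eq:main} is at least $B_0$;
\item[(b)] every message received by an honest node satisfies $\|x_{j\to i}^{(t)}-\bar x^{(t)}\|_\infty<1/(\eta d_{\min})$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $h\coloneqq|\cH|\ge2$.
Since $L_{\rm sym}$ has trace $h$, we have $\mu_2\le h/(h-1)$, and so
\begin{equation}
\label{eq:gap}
1-\rho_0\le\alpha\mu_2\le\frac{\alpha h}{h-1}\le2\alpha.
\end{equation}
The last term of \eqref{eq:main} is thus at least $C_2M/2$.
Since $n_\Xi d_{\max}\ge d_{\min}^2$, this is at least $M\sqrt{mS}$, which proves (a).

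Next, $n_\Xi\ge h$ and $S\ge hd_{\min}$ give $C_1\ge2Mh$.
Then \eqref{eq:condition} and \eqref{eq:gap} imply
\begin{equation*}
2\eta M<\frac1{h-1}\le\frac1{d_{\min}}.
\end{equation*}
The distance in (b) is at most $2M$, so (b) follows.
\end{proof}

In \cite{hls}, the reference trajectory is used a second time to obtain exact consensus under a separation condition.
That result also follows from the present argument.

\begin{corollary}[{\cite[Corollary~1]{hls}}]
\label{cor:exact}
In addition to the hypotheses of Theorem~\ref{thm:main}, let
$\|x_{j\to i}^{(t)}-\bar x^{(t)}\|_\infty\ge1/(\eta d_{\min})$
for all $t\ge0$, $i\in\cH$, and $j\in\cN_i\cap\cB$.
Then $\|E^{(t)}\|_D\le\rho^t\|E^{(0)}\|_D$ for all $t\ge0$, with $\rho$ as in Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:scope}(b), the hypotheses can hold together only if $m=0$.
In that case $C_2=0$, and Theorem~\ref{thm:main} gives the claim.
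\end{proof}

\begin{remark}
By Proposition~\ref{prop:scope}(a), the original bound \eqref{eq:main} improves on \eqref{eq:apriori} only when no honest node has a Byzantine neighbor.
This explains why the crude estimate $\|R_i\|\le2M$ is sufficient.
Corollary~\ref{cor:sharp} can improve on \eqref{eq:apriori} under attack as well.
For example, let the honest subgraph be regular, and let $\alpha\le1/2$ and $\eta c_1\le\mu_2(1-\lambda)/2$.
Then $1-\rho_0=\alpha\mu_2$, and the residual, including its factor $1-\lambda$, is at most
\begin{equation*}
\frac{2c_2M}{\mu_2}=\frac4{\mu_2}\sqrt{\frac m{|\cH|}}\,B_0.
\end{equation*}
This is smaller than $B_0$ whenever $m<\mu_2^2|\cH|/16$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The disagreement bound for A-RepC follows from bounded losses, the normalization of the weights, and the spectral gap of the honest subgraph.
The resulting one-step proof recovers the theorem of \cite{hls} in full and improves its constants.

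The proof never uses the ability of sparsemax to assign zero weight to a neighbor.
A natural next step is a disagreement bound for larger $\eta$ that exploits this ability.

\end{document}
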